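# Online Multitask Classification with Hidden Task Relations: Mistake Bounds for Every Group of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multitask Perceptron of Cavallanti, Cesa-Bianchi and Gentile makes at most $L+D+\sqrt{DL}$ mistakes on $K$ tasks. Here $L$ is the hinge loss of the reference vectors, and $D$ is their complexity under an interaction matrix fixed in advance. We give a deterministic polynomial-time algorithm, with nothing to tune, that attains this bound for all interaction matrices at once. The leading constant remains one, and on separable data the only price is an additive $\widetilde O(K\sqrt D)$ term. An analysis through worst-case regret for convex losses necessarily loses a multiplicative factor of order $K$. Our bound also holds separately for every subset of the tasks, even when the other tasks are labelled arbitrarily. Lower bounds show that the leading term is optimal for every configuration of reference vectors, and that the additive term is optimal up to a logarithm when $D\le K^2$.

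**Keywords:** mistake bounds, multitask learning, perceptron algorithm, vector balancing, lower bounds

## 1. Introduction

We consider an online learner that serves $K$ binary classification tasks, with an adversary choosing the active task at each step. Related tasks should be cheaper to learn together than apart. Usually, however, the learner does not know which tasks are related, or in what way.

Cavallanti, Cesa-Bianchi and Gentile (2010), henceforth CCG, encode relatedness in a positive definite $K\times K$ *interaction matrix* $A$. Their Theorem 1 states that the multitask Perceptron run with $A$ makes

$$m\le L+D_A(U)+\sqrt{D_A(U)\,L},\qquad D_A(U)=\max_i\,(A^{-1})_{ii}\ \operatorname{tr}(UAU^\top)\tag{1}$$

mistakes. Here $U=[u_1,\dots,u_K]$ is any matrix of reference vectors, and $L$ is its hinge loss on the mistaken trials.

This guarantee has two limitations. First, every fixed $A$ is off by a factor $K$ on some closely related tasks. Take $u_i=\pm u$. Averaging over the signs shows that some choice has

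$$D_A(U)\ge \frac1K\operatorname{tr}(A^{-1})\operatorname{tr}(A)\,\|u\|^2\ge K\|u\|^2,$$

whereas matrices adapted to the signs bring $D_A(U)$ down to $\|u\|^2$. Second, (1) concerns only the total number of mistakes. One task with a huge loss makes it uninformative about all the others. We remove both limitations.

### 1.1 Main Contributions

Let $D(U)=\inf_A D_A(U)$. Our main result, Theorem 1, gives a deterministic polynomial-time algorithm satisfying

$$m\le L+D+\sqrt{DL}+O\big(\Lambda+\sqrt{\Lambda L}\big),\qquad D=D(U),\quad \Lambda=\widetilde O\big(K\sqrt{D+1}\big),$$

where $\widetilde O$ hides a single logarithm and no dependence on the dimension. The same inequality holds for the mistakes on any subset of tasks, with $L$ and $D$ computed on that subset alone. This answers the open questions of CCG about tuning the interaction matrix and about hidden task graphs.

We also answer their question about lower bounds. For every $U$, any deterministic learner can be forced to make $D(U)-K$ mistakes on data separated by a rotated copy of $U$. For $K\ge3$ and in high dimension, the minimax number of mistakes on separable data with $D(U)\le D$ is

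$$D+\widetilde\Theta\big(K\min\{\sqrt D,K\}\big).$$

Section 2 fixes notation. Section 3 presents the algorithm, its mistake bound and some consequences. Section 4 contains the analysis, and Section 5 deals with optimality. Two technical lemmas are proved in the appendix.

### 1.2 Related Work

Saha et al. (2011) update the interaction matrix online, without a mistake or regret bound. Cesa-Bianchi et al. (2022) extend (1) to mirror descent and adapt to one scalar, the variance of the tasks. The preprint of Laforgue et al. (2022) formulates the goal of competing with the best $A$, and studies it for regret under stochastic task activations. Kakade et al. (2012) analyze general matrix regularizers. The last three works concern regret for convex losses, and Remark 2 shows that such bounds cannot give our result.

When the instances are basis vectors, the problem becomes online matrix completion. There Hazan et al. (2012) prove near-optimal trace norm bounds for matrices with bounded entries. Herbster et al. (2020a) allow side information, but with none about the tasks their mistake bound multiplies $K$ by a squared inverse margin. Herbster et al. (2020b) treat tasks that share a few kernel predictors, which must be $\pm1$-valued on the data. We make no such assumptions.

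Several of our tools are borrowed.

- Choosing signs so that a potential does not grow goes back to balancing games (Spencer, 1977). See Foster et al. (2018) for potentials of this kind in online learning.
- The function $\psi$ below comes from the method of mixtures (de la Peña et al., 2004).
- Identity (8) is the least squares recursion behind the second-order Perceptron (Cesa-Bianchi et al., 2005).
- Cancelling part of a new vector by moving other coefficients is the idea of the Gram–Schmidt walk (Bansal et al., 2018).
- Our determinant barrier is related to those of Batson et al. (2012) and Christiano (2014).

## 2. Protocol and Potentials: Preliminaries

At time $t$ the learner observes a task $i_t\in[K]=\{1,\dots,K\}$ and an instance $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. It predicts a label and then receives $y_t\in\{-1,1\}$. The sequence of examples $(x_t,i_t,y_t)$ is arbitrary. The hinge loss of $U\in\mathbb R^{d\times K}$ is $\ell_t(U)=\max\{0,1-y_tu_{i_t}^\top x_t\}$.

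We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\preceq$ for the semidefinite order, and $e_i$ for the standard basis vectors. For $S\subseteq[K]$, the matrix $U_S$ consists of the columns of $U$ indexed by $S$, and $D(U_S)$ is defined through $|S|\times|S|$ interaction matrices.

Since $D_A$ is invariant under scaling of $A$, we may assume $\max_i(A^{-1})_{ii}=1$. The quantity $D(U)$ depends only on $U^\top U$, and

$$D(U)\le \operatorname{rank}(U)\max_i\|u_i\|^2,\qquad D(U)\le D(U_S)+D(U_{[K]\setminus S}).\tag{2}$$

For the first inequality take $A^{-1}=U^\top U+\eta I$ with $\eta\downarrow0$. For the second take $A$ block diagonal with normalized blocks.

A *potential* is a nonnegative function $P$ on finite sequences of examples such that $P(\emptyset)\le1$ and

$$P\big(\sigma,(x,i,+1)\big)+P\big(\sigma,(x,i,-1)\big)\le 2P(\sigma)\qquad\text{for all }\sigma,x,i.$$

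A nonnegative combination of potentials with total weight at most one is a potential. So is $\sigma\mapsto P(\sigma^{>\tau})$, where $\sigma^{>\tau}$ is $\sigma$ without its first $\tau$ examples, and is empty if $|\sigma|\le\tau$.

Every potential defines a learner. It stores the list $\sigma$ of mistaken examples and predicts the label whose addition to $\sigma$ gives the larger value of $P$. On a mistake the other label is appended, so $P(\sigma)\le1$ at all times.

## 3. The Multitask Balancing Algorithm

The proof of (1) bounds the inner product of $U$ and $\sum_t y_tx_te_{i_t}^\top$ from both sides. The lower bound survives if the mistaken examples receive, in hindsight, weights close to one. We use this freedom to make the columns of the weighted sum nearly orthogonal. The upper bound then holds for all $A$ at once.

Fix two scales $a,b\ge1$ and a sequence $\sigma=(x_t,i_t,y_t)_{t=1}^n$ containing $n_i$ examples of task $i$. Write $s\to t$ when $s<t$ and $i_s=i_t$. Define the *residuals* and the *ridge predictions*

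$$\tilde x_t=\Big(I+\frac1a\sum_{s\to t}x_sx_s^\top\Big)^{-1}x_t,\qquad \pi_t=\frac1a\sum_{s\to t}y_s\,x_s^\top\tilde x_t .\tag{3}$$

Neither depends on $y_t$. The weights will be controlled through the sums

$$w_s=\frac1{\sqrt a}\sum_{t:\,s\to t}y_t\,x_s^\top\tilde x_t,\qquad v_s=\frac1a\sum_{t:\,s\to t}(x_s^\top\tilde x_t)^2,$$

$$\xi_i=\sum_{t:\,i_t=i}y_t\pi_t,\qquad \nu_i=\sum_{t:\,i_t=i}\pi_t^2,$$

where $w_s=v_s=0$ for $s>n$, and through the function

$$\psi(w,v)=\frac1{\sqrt{1+v}}\exp\Big(\frac{w^2}{2(1+v)}\Big).$$

Near-orthogonality is enforced by a barrier. For a nonempty $T\subseteq[K]$, index the task coordinates by $T$ and set

$$\Theta=\sum_{t:\,i_t\in T}y_t\tilde x_te_{i_t}^\top,\qquad H=bI+\sum_{t:\,i_t\in T}\tilde x_t\tilde x_t^\top,$$

$$Y=\operatorname{diag}\Big(4+z_i+\frac{n_i}b\Big)_{i\in T}-\Theta^\top H^{-1}\Theta,\qquad \Psi_T=\frac{\exp(\|z\|_1/4)}{\det(Y/4)}.$$

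The vector $z$ starts at zero. Just before an example of a task $i\in T$ is appended, $z_i$ is increased by $\max\{0,\,4-1/(Y^{-1})_{ii}\}$. Lemma 5 shows that $Y$ stays positive definite, so these definitions make sense.

Given a family $\mathcal T$ of nonempty subsets of $[K]$, let

$$P_{a,b}(\sigma)=\frac13\Bigg(\sum_{s\ge1}\frac{\psi(w_s,v_s)}{s(s+1)}+\sum_{i=1}^K\frac{\psi(\xi_i,\nu_i)}K+\sum_{T\in\mathcal T}\frac{\Psi_T}{(2K)^{|T|}}\Bigg),$$

$$\Phi(\sigma)=\sum_{a,b\in\{2,4,8,\dots\}}\frac1{ab}\,P_{a,b}\big(\sigma^{>\tau(a,b)}\big),\qquad \tau(a,b)=\lfloor(ab)^{1/4}\rfloor .$$

The delays $\tau(a,b)$ ensure that only finitely many terms depend on the last label. The *default family* $\mathcal T$ consists of $[K]$ and the $K$ singletons.

> **Parameters:** A family $\mathcal T$ of sets of tasks (the default family unless stated otherwise).
>
> **Initialization:** $\sigma=\emptyset$.
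>
> For $t=1,2,\dots$:
>
> 1. Receive $i_t$ and $x_t$.
> 2. Predict a label $\hat y_t\in\{-1,1\}$ maximizing $\Phi\big(\sigma,(x_t,i_t,\hat y_t)\big)$.
> 3. Receive $y_t$.
> 4. If $y_t\ne\hat y_t$, append $(x_t,i_t,y_t)$ to $\sigma$.

Figure 1: The multitask balancing algorithm.

**Theorem 1** *There is an absolute constant $C$ with the following property. Run the algorithm of Figure 1 on any finite sequence of examples. Let $\mathcal M$ be the set of mistaken trials and $m=|\mathcal M|$. For all $U\in\mathbb R^{d\times K}$, all $T\in\mathcal T$ and all nonempty $S\subseteq T$, the number $m_S$ of mistakes on the tasks in $S$ satisfies*

$$m_S\le L+D+\sqrt{DL}+C\big(\Lambda+\sqrt{\Lambda L}\big),$$

*where*

$$L=\sum_{t\in\mathcal M:\ i_t\in S}\ell_t(U),\qquad D=D(U_S),\qquad \Lambda=|T|\,\sqrt{D+1}\,\ln(K+m+2).$$

Taking $S=T=[K]$ gives (1) for every $A$, up to the last term. In this case $m$ can be removed from the logarithm. Indeed, $\ln x\le\sqrt x$ shows that $m$ is at most polynomial in $K+D+L+2$, so $\ln(K+m+2)=O(\ln(K+D+L+2))$.

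**Remark 2** *Theorem 1 cannot be derived from a worst-case regret bound for convex Lipschitz losses. Activate each task $n/K$ times with $x_t=e_1$, and charge a real prediction $p$ the loss $-y_tp$, where the $y_t$ are independent random signs. Every learner has expected loss zero. The vectors $u_i=\pm\sqrt D\,e_1$ satisfy $D(U)\le D$. By Khintchine's inequality, the best choice of signs has expected loss at most $-\sqrt{KDn/2}$. Hence any regret bound $R(n)$ over the class $D(U)\le D$ is at least $\sqrt{KDn/2}$. The usual conversion $m\le L+R(m)$ therefore gives nothing better than order $KD$, even when $L=0$.*

### 3.1 Tasks in an Unknown Subspace

Combining Theorem 1 with (2) gives the following.

**Corollary 3** *Suppose the examples of the tasks in $S$ have zero hinge loss with respect to vectors $u_i$ of norm at most $B$, where $B\ge1$. If these vectors lie in a subspace of dimension $r\ge1$, then the default algorithm satisfies*

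$$m_S\le rB^2+O\big(KB\sqrt r\,\ln(K+m+2)\big).$$

For $S=[K]$, independent Perceptrons guarantee $KB^2$ mistakes. The gain tends to $K/r$ as $B$ grows. CCG exploit low rank only in their simultaneous protocol, and their Remark 11 explains why their matrix Perceptron gains nothing when one task is active at a time. Corollary 3 shows that the gain is available in this protocol too.

### 3.2 Hidden Graphs and Hidden Groups

Let $A$ be the identity plus the Laplacian of a task graph. Theorem 1 then recovers Corollary 5 of CCG for all graphs at once, up to the additive term. In the same way it recovers their Corollary 4 with the best trade-off parameter.

The default algorithm covers all subsets $S$, using $T=[K]$. Tasks outside $S$ enter the bound only through $K$ and $\ln m$, so a group of related tasks benefits even among adversarially labelled ones.

Taking $S=T=\{i\}$ shows that each task also keeps its own Perceptron bound, with $D=\|u_i\|^2$ and $\Lambda=\sqrt{\|u_i\|^2+1}\,\ln(K+m+2)$. If $\mathcal T$ contains all nonempty subsets, the factor $|T|$ becomes $|S|$ for every $S$, at the price of exponential running time.

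### 3.3 Implementation

Only pairs $(a,b)$ with $\tau(a,b)\le|\sigma|$ affect step 2, and there are $O(\ln^2(m+2))$ of them. For each pair, all inverses and determinants are maintained by rank-one updates. In the default family, only two sets contain the active task. A trial therefore costs $O\big((d^2+K^2+md)\ln^2(m+2)\big)$ real operations, counting exponentials and square roots.

## 4. Analysis

The first lemma says that the residuals of one task cannot accumulate in any direction, however many examples the task receives. The second justifies the prediction rule. Both are proved in Appendix A.

**Lemma 4** *For all $t$ and $i$,*

$$\|\tilde x_t\|\le1,\qquad \sum_{t:\,i_t=i}\tilde x_t\tilde x_t^\top\preceq2aI,\qquad \nu_i\le6n_i .$$

*In particular, $v_s\le2$ for all $s$.*

**Lemma 5** *The matrix $Y$ is always positive definite, and $\Psi_T$, $P_{a,b}$ and $\Phi$ are potentials.*

We next show that a sequence with a small potential cannot contain many examples from a group of tasks that is fitted well.

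**Lemma 6** *Let $\sigma$ have length $n$ and satisfy $P_{a,b}(\sigma)\le R$, where $R\ge1$. Let $\omega\ge\ln\big(6RK(n+1)^2\big)$, and assume $a\ge6\omega$. Fix $U$ and a nonempty $S\subseteq T\in\mathcal T$. Put $k=|T|$ and $n_S=\sum_{i\in S}n_i$, and let $L$ bound the hinge loss of $U$ on the examples of $\sigma$ with tasks in $S$. Then*

$$n_S\le\Big(1+\sqrt{\frac{6\omega}a}\Big)L+4\sqrt{\omega kn_S}+\sqrt{D(U_S)\,(b+2ak)\Big(\frac{n_S}b+12k\omega\Big)} .$$

**Proof** We may assume $n\ge1$. Note that $\omega\ge1$.

*Consequences of the small potential.* The inequality $\psi(w,v)\le R'$ implies $w^2\le2(1+v)\ln(R'\sqrt{1+v})$. We have $\psi(w_s,v_s)\le3Rn(n+1)$ for $s\le n$, and $\psi(\xi_i,\nu_i)\le3RK$. By Lemma 4, $1+v_s\le3$, and $1+\nu_i\le7n_i$ when $n_i\ge1$. Since $\xi_i=0$ when $n_i=0$, we obtain

$$w_s^2\le6\omega,\qquad \xi_i^2\le14\,\omega\,n_i .\tag{4}$$

Put $\zeta=\|z\|_1/(4k)$. The inequality of arithmetic and geometric means gives

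$$\det(Y/4)^{1/k}\le\frac{\operatorname{tr}Y}{4k}\le1+\zeta+n\le2(n+1)e^{\zeta/2}.$$

Since $\Psi_T\le3R(2K)^k$, it follows that $e^{k\zeta/2}\le\big(12RK(n+1)\big)^k\le e^{k\omega}$. Thus $\zeta\le2\omega$, and

$$\sum_{i\in T}(4+z_i)\le12k\omega .\tag{5}$$

*Lower bound on $\langle U_S,\Theta_S\rangle$.* By (3), $\tilde x_t=x_t-\frac1a\sum_{s\to t}(x_s^\top\tilde x_t)\,x_s$. Exchanging the order of summation shows that column $i$ of $\Theta$ equals

$$\sum_{s:\,i_s=i}\alpha_sy_sx_s,\qquad\text{where }\ \alpha_s=1-\frac{y_sw_s}{\sqrt a}.$$

The same exchange gives $\sum_{s:\,i_s=i}\alpha_s=n_i-\xi_i$. By (4) and $a\ge6\omega$, we have $0\le\alpha_s\le1+\sqrt{6\omega/a}$. By (4) and Cauchy–Schwarz, $\sum_{i\in S}|\xi_i|\le4\sqrt{\omega kn_S}$. Hence

$$\langle U_S,\Theta_S\rangle\ge\sum_{s:\,i_s\in S}\alpha_s\big(1-\ell_s(U)\big)\ge n_S-4\sqrt{\omega kn_S}-\Big(1+\sqrt{\frac{6\omega}a}\Big)L .\tag{6}$$

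*Upper bound on $\langle U_S,\Theta_S\rangle$.* Let $A$ be positive definite, indexed by $S$, with $\max_i(A^{-1})_{ii}=1$. Cauchy–Schwarz applied to $H^{1/2}U_SA^{1/2}$ and $H^{-1/2}\Theta_SA^{-1/2}$ gives

$$\langle U_S,\Theta_S\rangle^2\le\operatorname{tr}\big(HU_SAU_S^\top\big)\ \operatorname{tr}\big(A^{-1}\Theta_S^\top H^{-1}\Theta_S\big).$$

Lemma 4 gives $H\preceq(b+2ak)I$, so the first factor is at most $(b+2ak)D_A(U_S)$.

The principal submatrix of $Y$ indexed by $S$ is positive definite, so

$$\Theta_S^\top H^{-1}\Theta_S\preceq\operatorname{diag}(4+z_i+n_i/b)_{i\in S}.$$

By (5), the second factor is therefore at most $n_S/b+12k\omega$. Taking the infimum over $A$ and comparing with (6) proves the lemma. ■

**Proof [Theorem 1]** Write $\mu=m_S$, $k=|T|$, $\lambda=\ln(K+m+2)\ge1$ and $\omega=20\lambda$. Since $\Lambda\ge1$, we may assume $\mu\ge4$ and $\mu>L$.

*Choice of scales.* Let $a$ be the smallest power of two with $a\ge6\omega(1+L/\Lambda)$, and write $a=6\omega\rho^2$ with $\rho>0$. Then

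$$1+L/\Lambda\le\rho^2\le2(1+L/\Lambda)\le4\mu .$$

Let $b$ be the smallest power of two with $b\ge\rho\sqrt\mu$. Then $2\le b\le2\rho\sqrt\mu$, and $ab\le12\omega\rho^3\sqrt\mu\le96\,\omega\mu^2$. Consequently $\tau=\tau(a,b)\le2\sqrt{\omega\mu}$, and

$$\ln\big(6abK(m+1)^2\big)\le\ln(11520\lambda)+5\lambda\le16\lambda\le\omega .\tag{7}$$

*Application of Lemma 6.* Let $\sigma$ be the final list of mistaken examples. By Lemma 5, $\Phi(\sigma)\le1$, and so $P_{a,b}(\sigma^{>\tau})\le ab$. By (7), Lemma 6 applies to $\sigma^{>\tau}$ with $R=ab$. This sequence has $\mu-\tau\le n_S\le\mu$, and its hinge loss on $S$ is at most $L$. Moreover,

$$\begin{aligned}(b+2ak)\Big(\frac\mu b+12k\omega\Big)&=\mu+12k\omega\Big(b+\frac{\rho^2\mu}b\Big)+144(k\omega\rho)^2\\&\le\mu+36k\omega\rho\sqrt\mu+144(k\omega\rho)^2\\&\le\big(\sqrt\mu+18k\omega\rho\big)^2 .\end{aligned}$$

We conclude that

$$\mu\le L+\sqrt{D\mu}+E,\qquad\text{where }\ E=\frac L\rho+18k\omega\rho\sqrt D+6\sqrt{\omega k\mu}.$$

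*Bounding $E$.* The first two terms are controlled by

$$L/\rho\le\sqrt{\Lambda L},\qquad k\omega\rho\sqrt D\le20\Lambda\rho\le20\sqrt2\,\big(\Lambda+\sqrt{\Lambda L}\big).$$

For the third, note that $\omega k\le20\Lambda$ and $\omega kD\le20\Lambda^2$. The inequalities $\sqrt{D\mu}\le\mu/4+D$ and $6\sqrt{\omega k\mu}\le\mu/4+36\omega k$ give the rough bound $\mu=O(L+D+\Lambda)$. Hence $\omega k\mu=O(\Lambda L+\Lambda^2)$, and $E=O(\Lambda+\sqrt{\Lambda L})$ with an absolute constant.

Finally, solving the quadratic inequality in $\sqrt\mu$ yields

$$\mu\le L+E+\frac D2+\sqrt{\frac{D^2}4+DL+DE}\le L+D+\sqrt{DL}+2E,$$

because the expression under the root is at most $(D/2+\sqrt{DL}+E)^2$. ■

**Remark 7** *The relations among tasks may also change over time. Replace $\Phi$ by the potential $\sum_{j\ge0}\Phi(\sigma^{>j})/\big((j+1)(j+2)\big)$, which multiplies the running time by $O(m+1)$. The list of mistakes made in any time interval then has $\Phi$-value at most $(m+2)^2$. This adds at most $2\lambda$ to the left-hand side of (7), which stays below $\omega$. Theorem 1 thus holds on every interval, with $m_S$ and $L$ restricted to that interval and with its own $U$ and $S$.*

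## 5. Optimality of the Bound

We examine the two parts of the bound in turn. In the lower bounds the learner is deterministic, and the adversary always gives the label opposite to the prediction. Every trial is then a mistake.

### 5.1 The Leading Term

The term $D(U)$ is unavoidable for each individual $U$, even if the learner knows $U^\top U$. The duality step in the proof is a special case of the factorization theorem of Pietsch (1967).

**Theorem 8** *Let $U$ have $K$ columns, and let $d\ge\operatorname{tr}(U^\top U)+K$. For every deterministic learner in $\mathbb R^d$ there exist $U'$ with $U'^\top U'=U^\top U$ and a sequence of examples on which $U'$ has zero hinge loss and the learner makes more than $D(U)-K$ mistakes.*

**Proof** Replacing $U$ by $(U^\top U)^{1/2}$, we may assume it is $K\times K$. The quantity $D(U)$ is the infimum of the convex function $\operatorname{tr}(UG^{-1}U^\top)$ over $G\succ0$, subject to $G_{ii}\le1$ for all $i$. The point $I/2$ is strictly feasible. By Lagrange duality there is a matrix $\Gamma=\operatorname{diag}(\gamma_i)\succeq0$ such that

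$$D(U)=\inf_{G\succ0}\Big(\operatorname{tr}(UG^{-1}U^\top)+\operatorname{tr}(\Gamma G)\Big)-\operatorname{tr}\Gamma .$$

Let $M=(\Gamma^{1/2}U^\top U\Gamma^{1/2})^{1/2}$. The infimum is at most $2\operatorname{tr}M$. If $\Gamma\succ0$, this follows by taking $G=\Gamma^{-1/2}(M+\eta I)\Gamma^{-1/2}$ with $\eta\downarrow0$. The general case follows because the infimum is monotone in $\Gamma$ and $M$ is continuous in $\Gamma$.

Write the polar decomposition $U\Gamma^{1/2}=OM$, with $O=[o_1,\dots,o_K]$ orthogonal. Then $\operatorname{tr}M=\sum_i\sqrt{\gamma_i}\,o_i^\top u_i$, so

$$D(U)\le\sum_i\big(2\sqrt{\gamma_i}\,o_i^\top u_i-\gamma_i\big)\le\sum_i(o_i^\top u_i)^2 .$$

Change the signs of the $o_i$ so that $o_i^\top u_i\ge0$, and put $n_i=\lfloor(o_i^\top u_i)^2\rfloor$. Then $D(U)-K<\sum_in_i\le\operatorname{tr}(U^\top U)$.

Present $n_i$ standard basis vectors to task $i$, never using a basis vector twice. Let $o_i'=n_i^{-1/2}\sum_{t:\,i_t=i}y_tx_t$ if $n_i\ge1$, and let $o_i'$ be a fresh basis vector otherwise. The $o_i'$ are orthonormal, so $U'=[o_1',\dots,o_K']\,O^\top U$ has the same Gram matrix as $U$. On each example of task $i$ its margin is $o_i^\top u_i/\sqrt{n_i}\ge1$. ■

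### 5.2 The Additive Term

Part (i) below uses the familiar shattering of a narrow sign matrix, as in Hazan et al. (2012).

**Theorem 9** *Fix a deterministic learner in $\mathbb R^d$, with $d\ge D$.*

*(i) If $K\ge3$ and $D$ is a positive integer, there is a sequence on which some $U$ with $D(U)\le D$ has zero hinge loss, and*

$$m\ge D+\tfrac1{12}K\min\{\sqrt D,K\}.$$

*(ii) If $D\ge2$, $L\ge0$ and $\Lambda_0=K\sqrt D$, there is a sequence on which some $U$ with $D(U)\le D$ has hinge loss at most $L$, and*

$$m\ge L+\tfrac1{21}\big(\Lambda_0+\sqrt{\Lambda_0L}\big).$$

**Proof** (i) Let $r=\min\{\lfloor\sqrt D\rfloor,\lfloor(K-1)/2\rfloor\}$, so that $r\ge\frac14\min\{\sqrt D,K\}$. Present $e_1,\dots,e_r$ to each of the first $K-1$ tasks, and $D-r^2$ distinct basis vectors to the last task.

Let $u_i$ be the sum of $y_tx_t$ over the examples of task $i$. All margins equal one, and (2) gives $D(U)\le r^2+(D-r^2)=D$. The number of mistakes is $D+r(K-1-r)\ge D+rK/3$.

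(ii) Let $r=\lfloor\sqrt{D/2}\rfloor\ge\sqrt D/3$, and fix $r$ mutually orthogonal planes. Let $n\ge1$ be the largest integer with $Kr(n-\sqrt n)\le L$. For each task and each plane, present $n$ unit vectors in that plane. Choose each one orthogonal to the current sum of $y_tx_t$ for that task and plane. Each such sum ends with norm $\sqrt n$.

Let $u_i$ be the sum of the $r$ normalized sums of task $i$. Then $\|u_i\|^2=r$ and $\operatorname{rank}U\le2r$, so $D(U)\le2r^2\le D$. All margins lie in $[-1,1]$, so the total hinge loss is exactly $Kr(n-\sqrt n)\le L$. By the maximality of $n$,

$$m=Krn>L+Kr\big(\sqrt{n+1}-1\big)\ge L+\tfrac27Kr\sqrt{n+1}.$$

Maximality also gives $Kr(n+1)>L$. Hence

$$Kr\sqrt{n+1}\ge\max\{Kr,\sqrt{KrL}\}\ge\tfrac16\big(\Lambda_0+\sqrt{\Lambda_0L}\big),$$

which proves the claim. ■

If $D\le cK^2$ with $c\le1$, then $D+\sqrt{DL}\le c^{1/4}(\Lambda_0+\sqrt{\Lambda_0L})$. For a small absolute constant $c$, part (ii) therefore shows that both extra terms of Theorem 1 are necessary, up to the logarithm, at every noise level.

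### 5.3 The Case $D>K^2$

On separable data, Theorem 9(i) is also tight up to a logarithm when $D>K^2$. We show this with a different potential, for which we make no claim of efficiency. It combines the progress inequality for online maximum margin classifiers (Li and Long, 2002) with the volume argument of Blum and Kalai (1999).

**Theorem 10** *Let $N=K(K+1)/2$. There is a deterministic learner that makes at most*

$$D(U)+N+2N\ln\big(1+D(U)/N\big)$$

*mistakes on any sequence, for every $U$ with zero hinge loss on that sequence.*

**Proof** Let $\mathcal G=\{G\succ0:\ G_{ii}\le1\text{ for all }i\}$, a bounded convex set of dimension $N$. Put $\|W\|_G^2=\operatorname{tr}(WG^{-1}W^\top)$. Let $F(\sigma,G)$ be the minimum of $\|W\|_G^2$ over all $W$ with zero hinge loss on $\sigma$, or $\infty$ if there is no such $W$. Let $P(\sigma)$ be the uniform average of $\exp\big((|\sigma|-F(\sigma,G))/2\big)$ over $\mathcal G$.

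We check that $P$ is a potential. Fix $G$ with $F(\sigma,G)<\infty$, let $W$ be the minimizer, and put $p=x^\top We_i$. Let $W'$ have zero loss on $\sigma$ and on $(x,i,y)$. The projection inequality for convex sets and Cauchy–Schwarz give

$$\|W'\|_G^2-\|W\|_G^2\ge\|W'-W\|_G^2\ge\big(x^\top(W'-W)e_i\big)^2\ge\max\{0,1-yp\}^2 .$$

On average over $y$, the integrand is thus multiplied by at most

$$\frac12\sum_{y=\pm1}\exp\Big(\frac{1-\max\{0,1-yp\}^2}2\Big).$$

For $|p|\le1$ this equals $e^{-p^2/2}\cosh p\le1$, and for $|p|\ge1$ it is nonincreasing in $|p|$. So $P$ is a potential, and the associated learner maintains $P(\sigma)\le1$.

Assume $m\ge1$. Fix $G_0\in\mathcal G$, and put $D_0=\|U\|_{G_0}^2>0$ and $\varepsilon=N/(N+D_0)$. The set $(1-\varepsilon)G_0+\varepsilon\mathcal G$ occupies a fraction $\varepsilon^N$ of $\mathcal G$. On this set $G\succeq(1-\varepsilon)G_0$, so $F(\sigma,G)\le D_0/(1-\varepsilon)=D_0+N$. Hence $\varepsilon^Ne^{(m-D_0-N)/2}\le1$. Solve for $m$ and take the infimum over $G_0$. ■

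## 6. Conclusions and Open Problems

The mistake bound of the multitask Perceptron can be attained without knowing the interaction matrix, and for all groups of tasks at once, at an additive cost. We have not optimized the constant in that cost, and we have not run experiments. The following questions remain open.

1. Is the logarithm in $\Lambda$ necessary? What is the optimal dependence on $L$ when $D>K^2$?
2. Can the factor $|T|$ be replaced by $|S|$ for all subsets $S$ in polynomial time?
3. Our results concern the adversarially chosen task protocol. Does the method extend to the simultaneous protocol of CCG?

## Appendix A.

We use the following identity. Let $H\succ0$, let $\Theta$ be a matrix, and let $x,c$ be vectors of compatible sizes. Put $p=\Theta^\top H^{-1}x$ and $q=x^\top H^{-1}x$. Then

$$(\Theta+xc^\top)^\top(H+xx^\top)^{-1}(\Theta+xc^\top)=\Theta^\top H^{-1}\Theta+cc^\top-\frac{(p-c)(p-c)^\top}{1+q}.\tag{8}$$

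Indeed, by the Sherman–Morrison formula the left-hand side equals

$$\Theta^\top H^{-1}\Theta+pc^\top+cp^\top+q\,cc^\top-\frac{(p+qc)(p+qc)^\top}{1+q},$$

which simplifies to the right-hand side.

**Proof [Lemma 4]** Let $Q\preceq I$ be the inverse matrix in (3). Then $\|\tilde x_t\|=\|Qx_t\|\le1$. Adding $x_t$ to its task decreases $Q$ by

$$\frac{\tilde x_t\tilde x_t^\top}{a+x_t^\top Qx_t}\succeq\frac{\tilde x_t\tilde x_t^\top}{2a}.$$

Since $Q$ starts at $I$ and remains positive definite, summing over the examples of the task proves the second claim.

For the third claim, apply (8) with $H=aI+\sum_{s\to t}x_sx_s^\top$, $\Theta=\sum_{s\to t}y_sx_s$, $x=x_t$ and $c=y_t$. Here $p=\pi_t$ and $q\le1$. Telescoping over task $i$ gives $0\le n_i-\frac12\sum_{t:\,i_t=i}(\pi_t-y_t)^2$. Since $\pi_t^2\le2(\pi_t-y_t)^2+2$, we obtain $\nu_i\le6n_i$. ■

**Proof [Lemma 5]** Initially $Y=4I$ and $\Psi_T=1$. Examples of tasks outside $T$ change neither. Suppose $Y\succ0$ and an example $(x,i,y)$ with $i\in T$ is appended. We follow the update in two steps.

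*Raising $z_i$.* Let $g_0=(Y^{-1})_{ii}$. Nothing happens if $g_0\le1/4$. Otherwise $z_i$ grows by $\delta=4-1/g_0$. This multiplies $\det Y$ by $1+\delta g_0=4g_0$, and multiplies the numerator of $\Psi_T$ by $e^{1-1/(4g_0)}\le4g_0$. The new value of $(Y^{-1})_{ii}$ is $g_0/(1+\delta g_0)=1/4$. In both cases $\Psi_T$ has not increased, and we now have $g=(Y^{-1})_{ii}\le1/4$.

*Adding the example.* Let $\tilde x$ be its residual. Put $p=\Theta^\top H^{-1}\tilde x$, $q=\tilde x^\top H^{-1}\tilde x$ and $\kappa=1/(1+q)$. None of these depends on $y$. Since $q\le1/b$, we have $1-1/b\le\kappa\le1$. By (8) with $c=ye_i$, the new matrix is

$$Y'=Y-\Big(1-\frac1b\Big)e_ie_i^\top+\kappa(p-ye_i)(p-ye_i)^\top .$$

It dominates $Y''=Y-\kappa e_ie_i^\top+\kappa(p-ye_i)(p-ye_i)^\top$, which is positive definite because $\kappa g<1$.

Put $f=p^\top Y^{-1}p$ and $h=e_i^\top Y^{-1}p$. The determinant formula for a rank-two update gives

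$$\begin{aligned}\frac{\det Y''}{\det Y}&=(1-\kappa g)\big(1+\kappa(f-2yh+g)\big)+\kappa^2(h-yg)^2\\&=(1-y\kappa h)^2+\kappa f(1-\kappa g).\end{aligned}$$

By Cauchy–Schwarz, $f\ge h^2/g\ge4h^2$. Also $1-\kappa g\ge3/4$ and $\kappa\ge\kappa^2$. With $\beta=\kappa h$, it follows that

$$\frac{\det Y'}{\det Y}\ge1-2y\beta+4\beta^2>0 .$$

The numerator of $\Psi_T$ does not change in this step. On average over $y$, the value of $\Psi_T$ is therefore multiplied by at most

$$\frac12\sum_{y=\pm1}\frac1{1-2y\beta+4\beta^2}=\frac{1+4\beta^2}{1+4\beta^2+16\beta^4}\le1 .$$

Thus $\Psi_T$ is a potential.

*The scalar terms.* If $Z$ is a standard Gaussian variable, then $\psi(w,v)=\mathbb E\exp(Zw-Z^2v/2)$. The inequality $\cosh u\le e^{u^2/2}$ gives, for every real $c$,

$$\psi(w+c,v+c^2)+\psi(w-c,v+c^2)\le2\psi(w,v).$$

Appending an example with label $y$ changes each pair $(w_s,v_s)$ and $(\xi_i,\nu_i)$ by $(yc,c^2)$, for some $c$ that does not depend on $y$. Since $\psi(0,0)=1$, all the terms $\psi(w_s,v_s)$ and $\psi(\xi_i,\nu_i)$ are potentials.

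The weights in $P_{a,b}$ sum to at most one, because $\sum_{T\ne\emptyset}(2K)^{-|T|}\le\sqrt e-1<1$. The weights in $\Phi$ sum to one. Hence both are potentials. ■
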